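# Mixing of the Gibbs Sampler in Overfitted Mixture Models: Spare Components and Label Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of fitted components governs the mixing of the standard Gibbs sampler for Bayesian finite mixtures. Assume that $n$ observations come from a mixture of $k\ge2$ members of a one-parameter exponential family, such as the Gaussian location or Poisson family, with parameters in a compact interval. With exactly $k$ components, the sampler needs a number of sweeps exponential in $n$. We show that one extra component makes it mix in polynomial time from every starting point, without any additional move. For $m>k$ components and a Dirichlet$(a,\dots,a)$ prior on the weights, we find the exact order of the relaxation time. It is $n$ for $1/2<a<3/2$, it is $n\log n$ at the two endpoints, and it is $n^{3/4+|a-1|/2}$ otherwise. For $d$-parameter families we determine the mixing time from a good initial fit up to a logarithm, and the optimal range becomes $d/2<a<d/2+1$. We also show that the guarantee for arbitrary starting points can fail when $d=2$.

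## 1 Introduction

The Gibbs sampler that alternates between allocations and parameters is the standard algorithm for Bayesian mixtures (Diebolt & Robert, 1994). It is also a standard example of a Markov chain that fails. The posterior has $k!$ modes that differ by a relabeling of the components, and for large samples the chain almost never moves between them (Celeux et al., 2000; Jasra et al., 2005). The usual remedies change the algorithm, by tempering, by random permutations or by dimension-changing moves.

In practice $k$ is unknown, and one often fits more components than necessary. The posterior of such overfitted mixtures is well understood (Rousseau & Mengersen, 2011). The cost of exploring it is not. Does the unmodified sampler mix in time polynomial in the sample size? If so, how many extra components does it need, and how does the time depend on the prior?

In this work we answer these questions. A spare component can give up its weight, travel to another cluster, and take over from the component that serves it. We compute the time that the sampler needs for these operations. We then show that for one-parameter families nothing else slows it down.

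### 1.1 Main Contributions

1. For one-parameter families, one spare component is necessary and sufficient for polynomial mixing from every starting point. No separation of the true components is assumed. We determine the relaxation time up to constants, and the mixing time up to a factor $\log n$ (Theorems 4.1 and 4.5).
2. For $d$-parameter families, including Gaussian location mixtures in $\mathbb R^d$, the corresponding mixing bounds hold for starting points in a fixed neighborhood of the exact fits (Theorem 4.1).
3. The rate has two phase transitions in the Dirichlet parameter.
   - When $a<d/2$, the bottleneck is for a spare component to gain weight.
   - When $a>d/2+1$, the bottleneck is for it to lose weight.
4. The restriction to one parameter in the first result is needed. For all $m>k\ge2$ there is a two-parameter family whose relaxation time is exponential (Proposition 5.1).

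### 1.2 Related Work

Several works treat label switching by modifying the sampler, through tempering (Celeux et al., 2000; van Havre et al., 2015), random permutations (Frühwirth-Schnatter, 2001), or sampling on a fundamental domain (Hu, 2026). Richardson & Green (1997) observed empirically that letting the number of components vary improves mixing.

Quantitative results are scarce. Tosh & Dasgupta (2014) proved lower bounds for the collapsed Gibbs sampler on specially arranged data sets. Mou et al. (2019) proved polynomial mixing for a Metropolis chain with a reflection move, applied to a power posterior of the symmetric two-component Gaussian mixture. Their bound is also polynomial in the dimension, which we keep fixed. Ascolani & Zanella (2025) derived a diffusion limit for the cluster sizes when the likelihood is flat. To our knowledge, no polynomial bound was known for the unmodified sampler on a mixture with unknown weights and locations and $k\ge2$ true components.

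Our proofs use several known ideas. Şimşek et al. (2021) described the global minima of overparameterized neural networks in terms of copied and zero-weight units, and showed that one extra unit connects all permuted minima. We use their swapping construction in Lemma 3.3. The same two kinds of extra components, and the threshold $a=d/2$ between them, appear in Rousseau & Mengersen (2011). Escaping a critical point by splitting a unit is due to Fukumizu & Amari (2000). We also use the strong identifiability argument of Chen (1995) and the sign-counting method of Lindsay & Roeder (1992). Deducing the convergence of a two-block Gibbs sampler from a Poincaré inequality is familiar from the proximal sampler (Chen et al., 2022), and our treatment of saddles is in the spirit of Menz & Schlichting (2014).

**Notation.** We write $[m]=\{1,\dots,m\}$, $\varepsilon=n^{-1/2}$ and $G[\psi]=\int\psi\,dG$. The symbols $\mathbb P_n$ and $\mathbb P_*$ denote sample and population averages. Positive constants $c,C$ may change from line to line and do not depend on $n$. We write $\asymp$ for equality up to such constants.

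## 2 Gibbs Samplers for Mixtures

Let $\nu$ be a probability measure on $\mathbb R^d$. Put $A(\theta)=\log\int e^{\theta\cdot x}d\nu$ and $\phi_\theta(x)=e^{\theta\cdot x-A(\theta)}$.

**Assumption A.** *The function $A$ is finite on $\mathbb R^d$. If a finite sum $\sum_l q_l(x)e^{\vartheta_l\cdot x}$, with polynomials $q_l$ and distinct $\vartheta_l\in\mathbb R^d$, vanishes $\nu$-almost everywhere, then every $q_l$ is zero.*

We assume this throughout. It holds for the Gaussian location family and for products of Poisson families. For $d=1$, the second part says that $\nu$ has infinite support.

Let $\Theta\subset\mathbb R^d$ be compact and convex. The parameter $\xi=(w,\theta)$ ranges over $\Omega$, the product of the probability simplex in $\mathbb R^m$ with $\Theta^m$. We set
$$G_\xi=\sum_{i=1}^m w_i\delta_{\theta_i},\qquad f_\xi=\sum_{i=1}^m w_i\phi_{\theta_i}.$$
Under the prior $\Pi$, the weights are Dirichlet$(a,\dots,a)$ with $a>0$. Independently, the $\theta_i$ are i.i.d. with a density $h$ that is bounded above and away from zero on $\Theta$.

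The data $X_1,\dots,X_n$ are i.i.d. from the mixture $f_*$ with mixing measure $G_*=\sum_{j=1}^k p_j\delta_{\tau_j}$. Here $2\le k\le m$, all $p_j>0$, and the $\tau_j$ are distinct interior points of $\Theta$. The posterior is
$$\pi=Z^{-1}e^{\ell}\,\Pi,\qquad \ell(\xi)=n\,\mathbb P_n\log(f_\xi/f_*).$$

All statements below hold **for typical data**, in the following sense. For every $\beta>0$ there are constants, depending on $\beta$, the model and $G_*$, such that the statement holds with probability at least $1-\beta$ for all large $n$.

**Definition 2.1.** One **sweep** of the Gibbs sampler draws independent allocations $z_1,\dots,z_n$ with $\Pr(z_s=i\mid\xi)=w_i\phi_{\theta_i}(X_s)/f_\xi(X_s)$. It then draws a new $\xi$ from its posterior given $z$.

The transition operator is $Pg=\mathbb E[\,\mathbb E[g\mid z]\mid\xi]$. It is a positive semidefinite self-adjoint contraction on $L^2(\pi)$, whose norm we denote by $\|\cdot\|$. Put
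$$\mathcal E(g)=\langle g,(I-P)g\rangle=\mathbb E\operatorname{Var}(g\mid z),$$
$$t_{\rm rel}=\sup_g\frac{\operatorname{Var}_\pi g}{\mathcal E(g)},\qquad t_{\rm mix}(\xi)=\min\{t:\|P^t(\xi,\cdot)-\pi\|_{\rm TV}\le\tfrac14\}.$$

Light components move faster than heavy ones. We therefore give a velocity $v=(\dot w,\dot\theta)$ the squared length $|v|^2=\sum_i(\dot w_i^2/w_i+w_i|\dot\theta_i|^2)$. The dual norm and its energy are
$$|\nabla g|^2=\min_{b\in\mathbb R}\sum_i w_i(\partial_{w_i}g-b)^2+\sum_i\frac{|\nabla_{\theta_i}g|^2}{w_i},\qquad \mathcal D(g)=\int|\nabla g|^2d\pi .$$
The next lemma compares one sweep with a diffusion in this metric, run for time $1/n$.

**Lemma 2.1.** *For $g\in L^2(\pi)$ in (1), and Lipschitz $g$ in (2),*
$$\|Pg\|^2+\frac cn\,\mathcal D(Pg)\le\|g\|^2,\tag{1}$$
$$\mathcal E(g)\le\frac Cn\,\mathcal D(g).\tag{2}$$

Proofs not given in the main text are in the Appendix.

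## 3 Foundations: Leaders and Spare Components

In this section we describe the parameters that nearly reproduce $G_*$.

Fix $r_0\in(0,1]$ such that the closed balls $B_j$ of radius $r_0$ around the $\tau_j$ are disjoint and lie in $\Theta$. Fix smooth functions $\chi_j\ge0$ with $\sum_j\chi_j=1$ and $\chi_j=1$ on $B_j$. Let
$$\Psi_j(\theta)=\chi_j(\theta)\,(1,\theta-\tau_j),\qquad r(\theta)=\min_j|\theta-\tau_j|,\qquad \kappa=\frac{\min_jp_j}{8m}.$$

**Definition 3.1.** Let $u_j=(u_j^0,u_j^1)=(G_\xi-G_*)[\Psi_j]\in\mathbb R\times\mathbb R^d$ and $u=(u_1,\dots,u_k)$. The **discrepancy** of $\xi$ is
$$\Delta(\xi)=|u|+\sum_{i=1}^m w_i\,r(\theta_i)^2 .$$

The function $\Delta$ is continuous and vanishes exactly when $G_\xi=G_*$. The vector $u$ lies in the hyperplane $\sum_ju_j^0=0$.

Derivatives of the likelihood are expressed by the empirical and population **gradient functions**
$$\hat H_\xi(\theta)=\mathbb P_n(\phi_\theta/f_\xi)-1,\qquad H_\xi(\theta)=\mathbb P_*(\phi_\theta/f_\xi)-1 .$$

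**Lemma 3.1.** *For all $\xi\in\Omega$,*
$$-C(1+n\Delta^2)\le\ell\le C-cn\Delta^2,\tag{3}$$
$$\|\hat H_\xi\|_{C^3}\le C(\varepsilon+\Delta),\qquad (G_*-G_\xi)[\hat H_\xi]\ge c\Delta^2-C\varepsilon\Delta .\tag{4}$$

**Definition 3.2.** Given an injection $\sigma:[k]\to[m]$, we call $\sigma(j)$ the **leader** of $\tau_j$. The remaining components, indexed by $S$, are **spare**. Put $\Delta_\sigma=|u|+\sum_{i\in S}w_ir(\theta_i)^2$. For $\delta_0>0$, let $\Omega_\sigma$ be the set of $\xi$ such that $\theta_{\sigma(j)}\in B_j$ for all $j$ and
$$\Delta_\sigma\le\delta_0,\qquad \sum_{i\in S}w_i\chi_j(\theta_i)\le\Big(1-\frac1{2m}\Big)p_j\quad(j\in[k]).\tag{5}$$
Let $N=\bigcup_\sigma\Omega_\sigma$.

On $\Omega_\sigma$ the leaders are determined by $u$ and the spare components:
$$w_{\sigma(j)}\,(1,\theta_{\sigma(j)}-\tau_j)=(p_j,0)+u_j-\sum_{i\in S}w_i\Psi_j(\theta_i).\tag{6}$$
For a single component, define
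$$\mu_1=w^{a-1}dw\,d\theta,\qquad \Gamma(g)=w(\partial_wg)^2+w^{-1}|\nabla_\theta g|^2 .$$

**Lemma 3.2.** *For all small enough $\delta_0$, the following hold, with constants in (i)–(iii) independent of $\delta_0$.*

*(i) The tuple $(u,(w_i,\theta_i)_{i\in S})$ gives coordinates on $\Omega_\sigma$ and takes all values allowed by (5). Leaders satisfy $w_{\sigma(j)}\ge2\kappa$ and $|\theta_{\sigma(j)}-\tau_j|\le C\sqrt{\Delta_\sigma}<r_0$. In particular $\Delta_\sigma\le\Delta\le C\Delta_\sigma$.*

*(ii) In these coordinates, $\Pi\asymp\mu:=du\otimes\mu_1^{\otimes S}$.*

*(iii) In these coordinates, $|\nabla_ug|^2+\sum_{i\in S}\Gamma_i(g)\le C|\nabla g|^2$, where $\Gamma_i$ acts on component $i$.*

*(iv) The set $N$ contains $\{\Delta\le\delta_1\}$ for some $\delta_1>0$.*

Call two injections **adjacent** if they differ at exactly one $j$. Their sets $\Omega_\sigma$ overlap where the old and new leaders share the weight of $\tau_j$. The following is the combinatorial core of the connectivity theorem of Şimşek et al. (2021).

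**Lemma 3.3.** *If $m>k$, the adjacency graph on injections is connected.*

*Proof.* To reach $\sigma'$, treat $j=1,\dots,k$ in turn. If component $\sigma'(j)$ currently leads another atom, first hand that atom to a spare component. Then make $\sigma'(j)$ the leader of $\tau_j$. Atoms already treated are not disturbed. ∎

## 4 Mixing in Overfitted Mixtures

We first analyze the sampler near the exact fits (Subsection 4.1), and then on the rest of the parameter space (Subsection 4.2). Subsection 4.3 compares the resulting rates. They are expressed through
$$R_1=\int_\varepsilon^1w^{a-1-d/2}\,dw,\qquad R_2=\int_\varepsilon^1w^{d/2-a}\,dw,\qquad R=R_1R_2 .$$

### 4.1 The set of exact fits

**Theorem 4.1.** *Let $d\ge1$. There is $\delta>0$, independent of $n$, such that for $m>k$,*
$$c\,nR\le\sup_{\Delta(\xi)\le\delta}t_{\rm mix}(\xi)\le C\,nR\log n,\qquad t_{\rm rel}\ge c\,nR .$$
*For $m=k$, both this supremum and $t_{\rm rel}$ are at least $e^{cn}$.*

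The statement for $m=k$ is the familiar label-switching obstruction. The upper bound for $m>k$ rests on two inequalities.

**Proposition 4.2.** *Let $m>k$ and let $\delta_0$ be small enough. For every smooth $g$,*
$$\int_Nn\Delta^2g^2\,d\pi\le C\mathcal D(g)+C\int_Ng^2\,d\pi,\tag{7}$$
$$\min_{b\in\mathbb R}\int_N(g-b)^2\,d\pi\le CR\,\mathcal D(g).\tag{8}$$

*Proof (Sketch).* A flow that contracts $G_\xi$ towards $G_*$ gives (7), which reduces (8) to the region $\Delta\le C\varepsilon$. There, each spare component satisfies $wr(\theta)^2\le C\varepsilon$. This set consists of a base $w\le C\varepsilon$, on which the location is free, and $k$ horns, on which the component copies a leader. Along a horn, $w$ has density proportional to $w^{a-1-d/2}$. The mass of a horn is measured by $R_1$ and its resistance by $R_2$. Leaders are exchanged at the tips of the horns, and Lemma 3.3 joins all labelings. The full proof is in Appendices A.5 and A.6.

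### 4.2 Critical points of one-parameter families

Let $d=1$. Call $\xi$ **stationary** if $H_\xi$ takes the same value at all atoms of $G_\xi$, and $H_\xi'(\theta)(\theta'-\theta)\le0$ for every atom $\theta$ and every $\theta'\in\Theta$. In other words, the components of positive weight cannot raise the population likelihood to first order.

**Proposition 4.3.** *Let $d=1$, and let $\xi$ be stationary with $G_\xi\ne G_*$. Then $G_\xi$ has fewer than $k$ atoms, all in the interior of $\Theta$. At the atoms, $H_\xi=H_\xi'=0$ and $H_\xi''>0$. Elsewhere on $\Theta$, $H_\xi>0$.*

*Proof.* We use Descartes' rule for Laplace transforms (Karlin, 1968). Suppose that a nonzero signed measure on $\mathbb R$ has at most $s$ sign changes and that its Laplace transform converges absolutely everywhere. Then the transform has at most $s$ real zeros, counted with multiplicity.

Let $s$ be the number of sign changes of $G_*-G_\xi$. By the rule, $f_*-f_\xi$ has at most $s$ real zeros. Hence $(f_*/f_\xi-1)\nu$ is nonzero and has at most $s$ sign changes. Its Laplace transform is $e^AH_\xi$, so $H_\xi$ has at most $s$ zeros.

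Let $G_\xi$ have $b_1$ interior atoms and $b_0$ atoms at endpoints of $\Theta$. Every sign change of $G_*-G_\xi$ is adjacent to a negative atom, so $s\le2b_1+b_0$. On the other hand, $G_\xi[H_\xi]=0$. By stationarity, $H_\xi$ therefore vanishes at every atom, and doubly at the interior ones. It follows that $s=2b_1+b_0$, that these multiplicities are exact, and that there are no other zeros.

Thus $H_\xi$ does not change sign in $\Theta$. Since $G_*[H_\xi]=\int(f_*-f_\xi)^2/f_\xi\,d\nu>0$, it is nonnegative there. At a simple zero at an endpoint it would increase inwards, which contradicts stationarity. So $b_0=0$. Finally, $2b_1$ sign changes with at most $b_1$ negative atoms require $b_1+1$ positive atoms, so $b_1<k$. ∎

Every non-optimal stationary point therefore has an empty or duplicated component, which can be used to escape.

**Proposition 4.4.** *Let $d=1$. For every smooth $g$,*
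$$n\int_{\Omega\setminus N}g^2\,d\pi\le C\mathcal D(g)+C\|g\|^2.\tag{9}$$

We can now state the main result.

**Theorem 4.5.** *Let $d=1$ and $m>k$. Then*
$$t_{\rm rel}\asymp nR,\qquad c\,nR\le\sup_{\xi\in\Omega}t_{\rm mix}(\xi)\le C\,nR\log n .$$

**Remark 4.1.** It matters that the weights are sampled. With fixed equal weights, the population likelihood can have spurious local maxima even on the line (Jin et al., 2016).

**Remark 4.2.** In the setting of Theorem 4.5, the random-scan collapsed Gibbs sampler has relaxation time at most $Cn^2R$ single-site updates. Indeed, the two marginal chains of a two-block Gibbs sampler have the same spectral gap. The allocations are independent given $\xi$, so the Efron–Stein inequality gives, for every function $y(z)$,
$$\operatorname{Var}y\le t_{\rm rel}\,\mathbb E\operatorname{Var}(y\mid\xi)\le t_{\rm rel}\sum_s\mathbb E\operatorname{Var}(y\mid z_{-s}).$$

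### 4.3 Prior-dependent comparison of the two bottlenecks

Evaluating $R_1$ and $R_2$ gives the following rates. They are the same for every $m>k$.

| Dirichlet parameter | Order of $nR$ |
|---|---|
| $a<d/2$ | $n^{1+(d-2a)/4}$ |
| $a=d/2$ | $n\log n$ |
| $d/2<a<d/2+1$ | $n$ |
| $a=d/2+1$ | $n\log n$ |
| $a>d/2+1$ | $n^{1+(2a-d-2)/4}$ |

**Sparse priors.** For $a<d/2$, spare components are nearly empty. They travel easily but rarely become heavy enough to replace a leader. This is the range that Rousseau & Mengersen (2011) recommend for emptying extra components, and it has a polynomial cost in label switching.

**Dense priors.** For $a>d/2+1$, spare components are heavy copies of leaders. They replace leaders easily but rarely become light enough to travel.

**Balanced priors.** Between the thresholds, both operations take $O(n)$ sweeps. For $d=1$ this range is centered on the uniform prior $a=1$.

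## 5 Multi-Parameter Families

By Theorem 4.1, one spare component removes the label-switching barrier in every dimension. For $d\ge2$, however, the likelihood can have other barriers.

**Proposition 5.1.** *For all $m>k\ge2$ there are a measure $\nu$ on $\mathbb R^2$ satisfying Assumption A, a set $\Theta$ and a $k$-atomic $G_*$ such that $t_{\rm rel}\ge e^{cn}$ for every $a>0$.*

The construction starts from a measure supported on a curve where a $k$-component and an $m$-component mixture agree. A small perturbation restores identifiability and leaves a local maximum near the second mixture.

## 6 Conclusion & Discussion

We showed that, for one-parameter families, a single spare component reduces the mixing time of the standard Gibbs sampler from exponential to polynomial. With the uniform prior on the weights, the relaxation time has order $n$. In higher dimensions, the analogous mixing bounds hold from a good initial fit.

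Our results concern the dependence on $n$ for a fixed model. The constants come partly from compactness and may be very large, for instance when the true components are far apart. The mixing-time bounds differ by a factor $\log n$. We do not treat unbounded parameter sets or unknown variances. We also leave open whether Theorem 4.5 extends to Gaussian location mixtures with $d\ge2$, since the family in Proposition 5.1 is not Gaussian.

# Appendix

The proofs are arranged as follows.

- A.1 defines typical data. All later arguments hold for each such data set.
- A.2 and A.3 prove Lemmas 2.1, 3.1 and 3.2.
- A.4 estimates posterior masses.
- A.5 and A.6 prove Proposition 4.2.
- A.7 proves Proposition 4.4.
- A.8 and A.9 prove the upper and lower bounds of Theorems 4.1 and 4.5.
- A.10 proves Proposition 5.1.

We use the following standard facts about Poincaré inequalities (Bakry et al., 2014). They tensorize, and they are stable under bounded changes of density. They hold for the uniform measure on a convex body. A $\lambda$-strongly log-concave measure on a convex set has Poincaré constant at most $1/\lambda$. We also use the spectral gap of the Dirichlet$(\alpha_1,\dots,\alpha_m)$ distribution (Stannat, 2000):
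$$\operatorname{Var}g\le\frac1{\sum_i\alpha_i}\,\mathbb E\min_b\sum_iw_i(\partial_{w_i}g-b)^2.\tag{10}$$

## A.1 Typical Data

Choose $F(x)=e^{B(1+|x|)}$ with $B$ so large that
$$|x-\nabla A(\theta)|\le F,\qquad |\partial_\theta^\gamma\phi_\theta|\le F\phi_{\theta'}\qquad(\theta,\theta'\in\Theta,\ |\gamma|\le3).$$
Averaging over $\theta'$ gives $|\partial^\gamma_\theta\phi_\theta|\le Ff_\xi$ for all $\xi$. Also, every ratio of two mixtures lies in $[1/F,F]$. All powers of $F$ are $\mathbb P_*$-integrable because $A$ is finite everywhere.

Let $\psi$ be one of
$$\phi_\theta/f_\xi,\qquad\log(f_\xi/f_*),\qquad\phi_\theta\phi_{\theta'}/(Ff_*)^2 .$$
Each derivative of $\psi$ in its parameters is bounded by a power of $F$. Hence every Sobolev norm $W^{j,2}$ of $(\mathbb P_n-\mathbb P_*)\psi$ has second moment $O(1/n)$. By Sobolev embedding and Markov's inequality, with probability at least $1-\beta$,
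$$\|(\mathbb P_n-\mathbb P_*)\psi\|_{C^4}\le C\varepsilon\ \text{ for all three }\psi,\qquad\mathbb P_nF^4\le C.\tag{11}$$
We assume (11) from now on.

## A.2 Proof of Lemma 2.1

Fix a velocity $v$ and put $\zeta_i(x)=\dot w_i/w_i+\dot\theta_i\cdot(x-\nabla A(\theta_i))$. The score of the law of $z$ given $\xi$ is the centered version of $\sum_s\zeta_{z_s}(X_s)$. Its variance is at most
$$n\,\mathbb P_n\sum_i\frac{w_i\phi_{\theta_i}}{f_\xi}\,\zeta_i^2\le2n|v|^2\,\mathbb P_nF^3\le Cn|v|^2 .$$
Let $y=\mathbb E[g\mid z]$. The function $Pg=\mathbb E[y\mid\xi]$ is smooth, and its derivative along $v$ is the conditional covariance of $y$ with the score. By Cauchy–Schwarz, $|\nabla Pg|^2\le Cn\operatorname{Var}(y\mid\xi)$. Now (1) follows from
$$\|g\|^2\ge\mathbb Ey^2=\|Pg\|^2+\mathbb E\operatorname{Var}(y\mid\xi).$$

For (2), let $n_i$ be the number of observations allocated to $i$. Given $z$, the variables $w,\theta_1,\dots,\theta_m$ are independent, and $w$ is Dirichlet with parameters $a+n_i$. The density of $\theta_i$ is proportional to $h\,e^{-n_iA}$ times the exponential of a linear function. Assumption A gives $\nabla^2A\succeq cI$ on $\Theta$, so this law has Poincaré constant at most $C/(1+n_i)$. By (10) and tensorization,
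$$\mathcal E(g)\le\frac1n\mathcal D(g)+C\sum_i\mathbb E\frac{|\nabla_{\theta_i}g|^2}{1+n_i}.$$
Given $\xi$, the count $n_i$ is a sum of independent Bernoulli variables with mean $\lambda_i\ge nw_i\mathbb P_n(1/F)\ge cnw_i$. Therefore
$$\mathbb E\Big[\frac1{1+n_i}\Bigm|\xi\Big]=\int_0^1\mathbb E[t^{n_i}\mid\xi]\,dt\le\int_0^1e^{-\lambda_i(1-t)}dt\le\frac C{nw_i}.$$
This proves (2). ∎

## A.3 Proofs of Lemmas 3.1 and 3.2

For a smooth $\psi$ on $\Theta$, let $J_j\psi=(\psi(\tau_j),\nabla\psi(\tau_j))$ and $\tilde\psi=\psi-\sum_j\Psi_j\cdot J_j\psi$. Both $\tilde\psi$ and its gradient vanish at every $\tau_j$, and
$$(G_\xi-G_*)[\psi]=\sum_ju_j\cdot J_j\psi+\sum_iw_i\tilde\psi(\theta_i).\tag{12}$$
Taylor's formula then gives
$$|(G_\xi-G_*)[\psi]|\le C\Delta\|\psi\|_{C^2}.\tag{13}$$

*Proof of Lemma 3.1.* Put $\rho=f_\xi/f_*-1$. By (13), $|\rho|\le C\Delta F$. We first claim that
$$\mathbb P_*(\rho^2/F^2)\ge c\Delta^2.\tag{14}$$
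If not, take a sequence along which the left side divided by $\Delta^2$ tends to zero. Pass to a subsequence on which $\theta_i\to\bar\theta_i$, $u/\Delta\to\bar u$ and $w_ir(\theta_i)^2/\Delta\to\bar b_i\ge0$. Then $|\bar u|+\sum_i\bar b_i=1$. When $\bar b_i>0$ and $\bar\theta_i=\tau_j$, we may also assume that the direction of $\theta_i-\tau_j$ converges to a unit vector $e_i$.

Apply (12) to $\psi(\theta)=\phi_\theta(x)$. It shows that $(f_\xi-f_*)/\Delta$ converges pointwise to $\sum_j\bar u_j\cdot J_j\phi+\sum_{i:\bar b_i>0}\bar b_i\psi_i$, where
$$\psi_i=\frac{\tilde\phi(\bar\theta_i)}{r(\bar\theta_i)^2}\ \text{ if }r(\bar\theta_i)>0,\qquad\psi_i=\tfrac12\partial_{e_i}^2\phi_{\tau_j}\ \text{ if }\bar\theta_i=\tau_j .$$
By Fatou's lemma this limit vanishes $\nu$-almost everywhere. A term of the first kind contributes a positive multiple of $e^{\bar\theta_i\cdot x}$, with $\bar\theta_i$ different from every $\tau_j$. A term of the second kind contributes a positive multiple of $(e_i\cdot x)^2$ to the quadratic part of the coefficient of $e^{\tau_j\cdot x}$. Such contributions cannot cancel. Assumption A therefore forces all $\bar b_i=0$, and then $\bar u=0$. This contradiction proves (14).

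Apply (13) in each variable to $(\mathbb P_n-\mathbb P_*)\big(\phi_\theta\phi_{\theta'}/(Ff_*)^2\big)$. By (11), $|(\mathbb P_n-\mathbb P_*)(\rho^2/F^2)|\le C\varepsilon\Delta^2$. So (14) also holds for $\mathbb P_n$.

Let $\hat H_*(\theta)=\mathbb P_n(\phi_\theta/f_*)-1$. By (11), $\|\hat H_*\|_{C^3}\le C\varepsilon$. Hence $|\mathbb P_n\rho|=|(G_\xi-G_*)[\hat H_*]|\le C\varepsilon\Delta$. Since $1/F\le1+\rho\le F$,
$$\rho-\tfrac12F^2\rho^2\le\log(1+\rho)\le\rho-\tfrac12F^{-2}\rho^2 .$$
Summing over the data gives (3). The bounds in (4) follow from the identities
$$\hat H_\xi=\hat H_*-\mathbb P_n\frac{\rho\,\phi_\theta}{f_\xi},\qquad(G_*-G_\xi)[\hat H_\xi]=-\mathbb P_n\rho+\mathbb P_n\frac{\rho^2}{1+\rho}.\qquad∎$$

*Proof of Lemma 3.2.* Take $u$ in its hyperplane and spare components satisfying (5). Define the leaders by (6). The weights then sum to one, and $w_{\sigma(j)}\ge p_j/(2m)-\delta_0\ge2\kappa$. Since $\chi_j(\theta)|\theta-\tau_j|\le Cr(\theta)$, Cauchy–Schwarz gives
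$$|\theta_{\sigma(j)}-\tau_j|\le C\Big(|u|+\sum_{i\in S}w_ir(\theta_i)\Big)\le C\sqrt{\Delta_\sigma}.$$
This proves (i).

The change of coordinates has Jacobian proportional to $\prod_jw_{\sigma(j)}^d$, which gives (ii). By (6), the leaders move with speed at most $C\big(|\dot u|+\sum_S(|\dot w_i|+w_i|\dot\theta_i|)\big)$. Thus
$$|v|^2\le C\Big(|\dot u|^2+\sum_{i\in S}\big(\dot w_i^2/w_i+w_i|\dot\theta_i|^2\big)\Big),$$
and (iii) is the dual inequality.

For (iv), note that $G_\xi(B_j)=p_j+O(\Delta)$. Let $\sigma(j)$ be the heaviest component in $B_j$. Its weight is at least $p_j/m-C\Delta$, so (5) holds when $\Delta$ is small. ∎

## A.4 Posterior Masses

Put $q=\varepsilon^{d/2}R_1$. Both $\operatorname{vol}\{\theta:wr^2\le\varepsilon\}$ and $\int_\Theta e^{-cn(wr^2)^2}d\theta$ have order $\min(1,\varepsilon/w)^{d/2}$. Hence, for every fixed $\bar w\in(0,1]$,
$$\mu_1\{w\le\bar w,\ wr^2\le\varepsilon\}\asymp q\asymp\int_{w\le1}e^{-cn(wr^2)^2}d\mu_1.\tag{15}$$

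By (3), on $\Omega_\sigma$ we have
$$e^\ell\le Ce^{-cn|u|^2}\prod_{i\in S}e^{-cn(w_ir(\theta_i)^2)^2}.$$
Moreover, $e^\ell\asymp1$ where $\Delta\le C\varepsilon$, and $e^\ell\le Ce^{-cn}$ outside $N$. With Lemma 3.2 and (15), this gives $Z\asymp\varepsilon^{k(d+1)-1}q^{m-k}$. We record three consequences.

- **(M1)** For each fixed $\delta>0$, $\pi(\Delta>\delta)\le e^{-cn}$. In particular $\pi(\Omega\setminus N)\le e^{-cn}$.
- **(M2)** On $\Omega_\sigma\cap\{\Delta\le C\varepsilon\}$, we have $\pi\asymp\mu/Z$.
- **(M3)** For $i\in S$ and $\Lambda\ge0$,
$$\int_{\Omega_\sigma}\Lambda(w_i,\theta_i)\,d\pi\le\frac Cq\int_{w\le1}\Lambda\,e^{-cn(wr^2)^2}d\mu_1 .$$

## A.5 Attraction to the Exact Fits: Proof of (7)

Fix $\eta\in(0,r_0)$. Call a spare component *near* $\tau_j$ if $|\theta_i-\tau_j|\le\eta$, and *far* if $r(\theta_i)>\eta$. These alternatives cut $\Omega_\sigma$ into finitely many pieces. On each piece $E$, define a flow $\Phi_t$ in the coordinates of Lemma 3.2 by
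$$\dot u=-u,\qquad(\dot w_i,\dot\theta_i)=\begin{cases}(-w_i,\,0)&i\text{ far},\\ (0,\,-\tfrac12(\theta_i-\tau_j))&i\text{ near }\tau_j.\end{cases}$$
The flow maps $E$ injectively into itself. It multiplies $\mu$-measures by $e^{-\gamma t}$ for a constant $\gamma$, and its speed $|v|$ is bounded.

We show that it raises the likelihood. Write $\dot G[\psi]$ for the derivative of $G_\xi[\psi]$ along the flow, and let $\|\psi\|_{C^3}\le1$. By (12),
$$(\dot G+G_\xi-G_*)[\psi]=\sum_i\big((\dot w_i+w_i)\tilde\psi(\theta_i)+w_i\dot\theta_i\cdot\nabla\tilde\psi(\theta_i)\big).$$
Far components contribute zero. Taylor's formula gives
$$|\tilde\psi(\theta)-\tfrac12(\theta-\tau_j)\cdot\nabla\tilde\psi(\theta)|\le C|\theta-\tau_j|^3,$$
so near components contribute at most $C\eta\Delta$.

The far components have total weight at most $\Delta/\eta^2$. Differentiating (6) therefore gives
$$\dot w_{\sigma(j)}=O(\Delta/\eta^2),\qquad\dot\theta_{\sigma(j)}=-\tfrac12(\theta_{\sigma(j)}-\tau_j)+O(\Delta/\eta^2).$$
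Since $|\theta_{\sigma(j)}-\tau_j|\le C\sqrt\Delta$, the leaders contribute $O(\Delta^{3/2}/\eta^2)$. Altogether, for every $\psi$,
$$|(\dot G+G_\xi-G_*)[\psi]|\le C\big(\eta+\sqrt{\delta_0}/\eta^2\big)\Delta\,\|\psi\|_{C^3}.$$
Now $\dot\ell=n\dot G[\hat H_\xi]$. Choose $\eta$ small and then $\delta_0$ small. By (4),
$$\dot\ell\ge n(c\Delta^2-C\varepsilon\Delta)\ge c'n\Delta^2-C'.$$

Because $\Phi_t(E)\subset E$,
$$e^{-\gamma t}\int_E(g^2e^\ell)\circ\Phi_t\,d\mu=\int_{\Phi_t(E)}g^2e^\ell d\mu\le\int_Eg^2e^\ell d\mu .$$
Differentiating at $t=0$ and using $2|g\dot g|\le g^2+\dot g^2$, we obtain
$$\int_E(\dot\ell-\gamma-1)g^2e^\ell d\mu\le C\int_E|\nabla g|^2e^\ell d\mu .$$
Insert the lower bound on $\dot\ell$ and move the constant terms to the right. Lemma 3.2(ii) and a sum over the pieces give (7). ∎

## A.6 Exchanging Leaders: Proof of (8)

Fix a large constant $L\ge1$, and put $K_\sigma=\Omega_\sigma\cap\{\Delta_\sigma\le L\varepsilon\}$. On $N\setminus\bigcup_\sigma K_\sigma$ we have $n\Delta^2\ge L^2$. Applying (7) to $g-b$ and absorbing a term gives, for every $b$,
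$$\int_N(g-b)^2d\pi\le2\sum_\sigma\int_{K_\sigma}(g-b)^2d\pi+C\mathcal D(g).\tag{16}$$
From here on, constants may depend on $L$. Note that $R_1,R_2\ge c$.

**Step 1: one spare component.** Let $w_0=L\varepsilon/r_0^2\ge\varepsilon$. Define the base and the horns
$$Q_0=(0,2w_0]\times\Theta,\qquad Q_j=\{(w,\ \tau_j+\sqrt{w_0/w}\;y):\ w_0\le w\le\kappa,\ |y|\le r_0\}.$$
Their union $Q$ contains $\{0<w\le\kappa,\ wr^2\le L\varepsilon\}$, and $wr^2\le C\varepsilon$ on $Q$. Let $W=1+R_1\mathbf 1\{w\ge\kappa^2\}$. Then $\int_QW\,d\mu_1\asymp\mu_1(Q)\asymp q$. We claim that
$$\int_Q(g-\bar g)^2W\,d\mu_1\le CR\int_Q\Gamma(g)\,d\mu_1,\tag{17}$$
where $\bar g$ is the $\mu_1$-mean of $g$ on $Q$.

Let $b$ be the mean of $g$ on $Q_0$. On this set, $w/(2w_0)$ is Beta$(a,1)$ and $\theta$ is uniform. By (10) and tensorization,
$$\int_{Q_0}(g-b)^2d\mu_1\le Cw_0\int_{Q_0}\Gamma(g)\,d\mu_1.\tag{18}$$

On $Q_j$ use the coordinates $(w,y)$. Then $\mu_1=w_0^{d/2}\lambda(dw)\,dy$ with $\lambda(dw)=w^{a-1-d/2}dw$. The derivative at fixed $y$ satisfies $w(\partial_wg)^2\le C\Gamma(g)$. By Cauchy–Schwarz, for $w,w'\in[w_0,\kappa]$,
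$$(g(w,y)-b)^2\le2(g(w',y)-b)^2+CR_2\int_{w_0}^\kappa\Gamma(g)(t,y)\,\lambda(dt).$$
Average over $w'\in[w_0,2w_0]$ with respect to $\lambda$. This interval has $\lambda$-mass of order $w_0^{a-d/2}$. Then integrate against $W\mu_1$, using $\int_{w_0}^\kappa W\,d\lambda\le CR_1$. We get
$$\int_{Q_j}(g-b)^2W\,d\mu_1\le CR_1w_0^{d/2-a}\int_{Q_0}(g-b)^2d\mu_1+CR\int_{Q_j}\Gamma(g)\,d\mu_1 .$$
Since $w_0^{1+d/2-a}\le CR_2$, this and (18) give (17) with $b$ in place of $\bar g$. We may replace $b$ by $\bar g$ because $(\bar g-b)^2\mu_1(Q)\le\int_Q(g-b)^2d\mu_1$.

**Step 2: one choice of leaders.** Consider the product set $M_\sigma=\{|u|\le L\varepsilon\}\times Q^S$. For large $n$ it lies in $\Omega_\sigma\cap\{\Delta\le C\varepsilon\}$. Let $b_\sigma$ be the $\mu$-mean of $g$ on $M_\sigma$. Tensorization, (17) and Lemma 3.2(iii) give
$$\int_{M_\sigma}(g-b_\sigma)^2d\mu\le CR\int_{M_\sigma}|\nabla g|^2d\mu .$$
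The same bound holds with the weight $W(w_i)$ on the left, for any one $i\in S$. To see this, let $g_i$ be the average of $g$ over component $i$. Apply (17) to $g-g_i$. For $g_i-b_\sigma$, which does not depend on component $i$, use $\int_QW\,d\mu_1\le C\mu_1(Q)$ and Jensen's inequality.

For $t\in[\kappa,1]$, let $T_t$ multiply all spare weights by $t$, keeping $u$ and the spare locations fixed. This map sends $K_\sigma$ into itself, changes $\mu$ by a bounded factor, and has bounded speed in $t$. Hence
$$\int_{K_\sigma}(g-g\circ T_\kappa)^2d\mu\le C\int_{K_\sigma}|\nabla g|^2d\mu .$$
Moreover, $T_\kappa$ sends $K_\sigma$ into $M_\sigma$ up to a null set, and sends $\{w_i\ge\kappa\}$ into $\{w_i\ge\kappa^2\}$. Combining these facts with $R_1\le CR$ and (M2), we obtain
$$\int_{K_\sigma}(g-b_\sigma)^2\big(1+R_1\mathbf 1\{w_i\ge\kappa\}\big)d\pi\le CR\,\mathcal D(g)\qquad(i\in S).\tag{19}$$

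**Step 3: adjacent choices of leaders.** Let $\sigma'$ arise from $\sigma$ by making the spare component $i$ the leader of $\tau_j$. Define $O\subset\Omega_\sigma$ by
$$|u|\le\varepsilon,\qquad w_i\in[p_j/3,\,p_j/2],\qquad|\theta_i-\tau_j|^2\le\varepsilon,$$
together with $w_l\le\kappa$ and $w_lr(\theta_l)^2\le\varepsilon$ for the other spare components $l$.

On $O$, equation (6) gives $w_{\sigma(j)}\ge3p_j/8-\varepsilon\ge\kappa$. The spare weight at $\tau_j$ relative to $\sigma'$ is at most $2p_j/3+\varepsilon$, so (5) also holds for $\sigma'$. Further, $\Delta\le C\varepsilon$ on $O$, with $C$ independent of $L$. Hence $O\subset K_\sigma\cap K_{\sigma'}$ if $L$ was chosen large enough.

By (15) and (M2), $\pi(O)\ge c\varepsilon^{d/2}/q=c/R_1$. Apply (19) to $\sigma$ with the spare component $i$, and to $\sigma'$ with the spare component $\sigma(j)$. This gives
$$(b_\sigma-b_{\sigma'})^2\le CR_1\int_O\big((g-b_\sigma)^2+(g-b_{\sigma'})^2\big)d\pi\le CR\,\mathcal D(g).$$
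By Lemma 3.3, such a bound holds for every pair of injections. Take $b$ in (16) to be any one of the $b_\sigma$. Then (19) gives (8). ∎

## A.7 Escaping the Critical Points: Proof of Proposition 4.4

We use two inequalities on a compact interval. If $g$ vanishes at the right endpoint, integrating $(g^2e^V)'$ gives
$$\int(V'-1)g^2e^V\le\int g'^2e^V.\tag{20}$$
If $\omega\ge0$ is absolutely continuous and $\omega g^2$ vanishes at both endpoints, then
$$\int(\omega V')'g^2e^V\le\int\omega g'^2e^V.\tag{21}$$
To prove (21), integrate $(\omega V'g^2e^V)'$ and use $2gg'V'+g^2V'^2\ge-g'^2$.

Fix $\xi^0$ with $\Delta(\xi^0)\ge\delta_1$, and write $H=H_{\xi^0}$. We consider neighborhoods $U$ of $\xi^0$ that restrict all weights, but restrict locations only for components with $w_i^0>0$. Smooth cutoffs in these coordinates have bounded $|\nabla\cdot|$. By continuity and (11), $\hat H_\xi$ is as close to $H$ in $C^2$ as we wish, uniformly on $U$, once $U$ is small and $n$ is large.

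We show that, for a suitable $U$,
$$n\|g\|^2\le C\mathcal D(g)\quad\text{for all smooth }g\text{ supported in }U.\tag{22}$$
In proving this we may drop from the prior density the factors $h(\theta_i)$, and the factors $w_i^{a-1}$ with $w_i^0>0$. They are bounded above and below on $U$. We apply (20) or (21) along parallel lines, with $V=\ell$, and then use Fubini's theorem. By Proposition 4.3 there are three cases.

**Case 1: $\xi^0$ is not stationary.** Either a transfer of weight between two positive-weight components, or a feasible shift of one such component, has $V'\ge cn$ on $U$. This motion has bounded speed. For small $U$, the function $g$ vanishes at the forward end of each line. So (20) gives (22).

**Case 2: $\xi^0$ is stationary and two positive-weight components $i,l$ coincide.** Their location is interior. Use lines with $\dot\theta_i=1/w_i$ and $\dot\theta_l=-1/w_l$. Along them,
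$$\frac{V''}n=\frac{\hat H_\xi''(\theta_i)}{w_i}+\frac{\hat H_\xi''(\theta_l)}{w_l}-\mathbb P_n\frac{(\partial_\theta\phi_{\theta_i}-\partial_\theta\phi_{\theta_l})^2}{f_\xi^2}.$$
The last term is $O(|\theta_i-\theta_l|^2)$, so Proposition 4.3 gives $V''\ge cn$ on a small $U$. Now (21) with $\omega=1$ gives (22).

**Case 3: $\xi^0$ is stationary and $w_l^0=0$ for some $l$.** Write $\Theta=[\theta_-,\theta_+]$ and $\omega_0(\theta)=(\theta-\theta_-)(\theta_+-\theta)$. By Proposition 4.3, $H\ge0$, and $(\omega_0H')'>0$ near the zeros of $H$. For a small $\gamma>0$, therefore,
$$aH+\gamma(\omega_0H')'\ge c\quad\text{on }\Theta.\tag{23}$$

Choose $i$ with $w_i^0>0$. First apply (21) in the variable $t=w_l$, with $w_i+w_l$ fixed and $\omega=t^a$. Then apply it in the variable $\theta_l$, with $\omega=\gamma w_l^{a-2}\omega_0$. Add the two inequalities. Relative to the measure containing the factor $w_l^{a-1}$, the coefficient of $g^2e^\ell$ on the left is
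$$n\Big(a\hat H_\xi(\theta_l)-a\hat H_\xi(\theta_i)+\gamma(\omega_0\hat H_\xi')'(\theta_l)+O(w_l)\Big).$$
Since $H(\theta_i^0)=0$, this is at least $cn$ on a small $U$, by (23). The coefficient of $e^\ell$ on the right is
$$w_l(\partial_tg)^2+\gamma\omega_0w_l^{-1}(\partial_{\theta_l}g)^2\le C|\nabla g|^2 .$$
This proves (22).

By compactness, there are finitely many such cutoffs $\varphi$ whose squares sum to at least one on $\{\Delta\ge\delta_1\}$. Each satisfies $\mathcal D(\varphi g)\le C\mathcal D(g)+C\|g\|^2$. Summing (22) over the functions $\varphi g$ gives (9). ∎

## A.8 Upper Bounds in Theorems 4.1 and 4.5

Let $m>k$.

**Relaxation time.** Let $d=1$, and let $b$ be the minimizer in (8). Apply (9) to $g-b$ and absorb the term $Cn^{-1}\|g-b\|^2$. This gives
$$\operatorname{Var}_\pi g\le CR\,\mathcal D(g).\tag{24}$$
By (1), $(1+c/(nR))\|Pg\|^2\le\|g\|^2$ for every $g$ of mean zero. Hence $t_{\rm rel}\le CnR$.

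**Density bounds.** Let $d$ be arbitrary, and let $p$ denote densities under the Bayesian model. Then
$$\frac{\pi(z\mid\xi)}{\pi(z)}=\frac{p(X,z\mid\xi)}{p(X,z)}\cdot\frac{p(X)}{p(X\mid\xi)}.$$
By (3), the second factor is at most $Ce^{Cn\Delta(\xi)^2}$.

For the first factor, consider the points $\xi'=(1-1/n)\xi+\xi''/n$, where $\xi''\in\Omega$ has all weights at least $1/(2m)$. They form a set of prior mass at least $n^{-C}$, and each satisfies
$$p(X,z\mid\xi')\ge(1-1/n)^n\,e^{-C\mathbb P_nF}\,p(X,z\mid\xi)\ge c\,p(X,z\mid\xi).$$
Thus the first factor is at most $n^C$.

The transition density with respect to $\pi$ is $\sum_z\pi(z\mid\xi)\pi(z\mid\xi')/\pi(z)$. Let $g_t$ be the density after $t\ge1$ sweeps started from $\xi_0$, so that $g_{t+1}=Pg_t$. We conclude that
$$g_t(\xi)\le n^Ce^{Cn\Delta(\xi)^2},\qquad g_t\le n^Ce^{Cn\Delta(\xi_0)^2}.\tag{25}$$

Assume now that either $d=1$, or $\Delta(\xi_0)\le\delta$ for a small constant $\delta$. In both situations,
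$$\int n\Delta^2g_t^2\,d\pi\le C\mathcal D(g_t)+C\|g_t\|^2,\qquad\operatorname{Var}_\pi g_t\le CR\,\mathcal D(g_t)+e^{-cn}.\tag{26}$$
For $d=1$ this follows from (7), (9) and (24). In the second situation, (25) and (M1) give $\int_{\Omega\setminus N}(1+g_t^2)\,d\pi\le e^{-cn}$ when $\delta$ is small. Then (26) follows from (7) and (8), since $\|g_t\|\ge1$ and the minimizer in (8) lies in $[0,2]$.

**First phase.** Put $y_t=\log\|g_t\|^2$. This sequence is nonincreasing, and $y_1\le Cn$ by (25). Under the probability measure $g_t^2\pi/\|g_t\|^2$, the mean of $1/g_t$ is at most $e^{-y_t}$. By Jensen's inequality, the mean of $\log g_t$ is at least $y_t$. So (25) and (26) give
$$y_t\le C_1\log n+C\,\mathcal D(g_t)/\|g_t\|^2 .$$
If $y_{t+1}\ge2C_1\log n$, then (1) yields
$$y_t\ge y_{t+1}+\log(1+cy_{t+1}/n)\ge(1+c'/n)\,y_{t+1}.$$
Therefore $\|g_t\|^2\le n^{2C_1}$ after $Cn\log n$ sweeps.

**Second phase.** Apply (1) to $g_t-1$ and use (26). As long as $\operatorname{Var}_\pi g_{t+1}\ge1/4$, we get
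$$\operatorname{Var}_\pi g_t\ge\Big(1+\frac c{nR}\Big)\operatorname{Var}_\pi g_{t+1}.$$
After a further $CnR\log n$ sweeps, the variance is below $1/4$. The total variation distance is at most $\frac12\sqrt{\operatorname{Var}_\pi g_t}$, so it is then at most $1/4$. ∎

## A.9 Lower Bounds in Theorems 4.1 and 4.5

We construct a Lipschitz function $g:\Omega\to[0,1]$ such that $\pi(g=0)$ and $\pi(g=1)$ are at least a constant $c_0>0$. It will satisfy $\mathcal D(g)\le C/R$ if $m>k$, and $\mathcal D(g)\le e^{-cn}$ if $m=k$.

By symmetry of the posterior, for each $j$ the event $\{w_1\ge2\kappa,\ \theta_1\in B_j\}$ has probability at least $\pi(N)/m$. In all cases below $|\nabla g|^2\le n^C$, so the contribution of $\Omega\setminus N$ to $\mathcal D(g)$ is exponentially small. Let $\zeta_0$ be a smooth function with values in $[0,1]$ that is zero below $\kappa/2$ and one above $\kappa$.

**Case $m=k$.** Take $g=\zeta_0(w_1)\chi_1(\theta_1)$. It equals one on the event above for $j=1$, and zero on the event for $j=2$. Its gradient vanishes on $N$.

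**Case $m>k$ and $a<d/2+1$.** Here $R\asymp R_1$. Take $g=\zeta_0(w_1)$. By (15) and (M2), $\pi(w_1\le\kappa/2)\ge c$. On $\Omega_\sigma$, the gradient is nonzero only if component 1 is spare and $w_1\ge\kappa/2$. So (M3) gives $\mathcal D(g)\le C\varepsilon^{d/2}/q=C/R_1$.

**Case $m>k$ and $a\ge d/2+1$.** Here $R\asymp R_2$ and $q\asymp\varepsilon^{d/2}$. Take $g=\zeta(w_1)\chi_1(\theta_1)$, where $\zeta$ is zero below $\varepsilon$, one above $\kappa$, and has derivative proportional to $w^{d/2-a}$ in between. Then
$$\zeta'(w)\le Cw^{d/2-a}/R_2,\qquad\zeta(w)\le Cw\,\varepsilon^{d/2-a}/R_2,$$
$$|\nabla g|^2\le w_1\zeta'(w_1)^2+C\,\frac{\zeta(w_1)^2}{w_1}\,\mathbf 1\{r(\theta_1)\ge r_0\}.$$
The right side vanishes when component 1 is a leader. By (M3),
$$\mathcal D(g)\le\frac C{R_2^2}\int_\varepsilon^\kappa w^{d/2-a}dw+\frac{C\varepsilon^{d/2-2a}}{R_2^2}\int_0^\infty w^ae^{-cw^2/\varepsilon^2}dw+e^{-cn}.$$
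The second term is $C\varepsilon^{1+d/2-a}/R_2^2$. Hence $\mathcal D(g)\le C/R_2$.

In each case, (2) and $\operatorname{Var}_\pi g\ge c_0^2$ give the stated bound on $t_{\rm rel}$.

For the mixing time, we may assume $\pi(g>1/2)\le1/2$, replacing $g$ by $1-g$ if necessary. The set $E=\{g=1,\ \Delta\le\delta\}$ has mass at least $c_0/2$. For the stationary chain,
$$\Pr\big(\xi_0\in E,\ g(\xi_t)\le\tfrac12\big)\le4\,\mathbb E(g(\xi_t)-g(\xi_0))^2=8\langle g,(I-P^t)g\rangle\le8t\,\mathcal E(g).$$
If $t\le c_0/(100\,\mathcal E(g))$, some $\xi\in E$ therefore has $P^t(\xi,\{g>1/2\})\ge0.84$. For this starting point $t_{\rm mix}(\xi)>t$. Together with (2), this gives the remaining lower bounds. ∎

## A.10 Proof of Proposition 5.1

Let $\tau_j=(0,j)$ for $j\in[k]$ and $\theta_i^\circ=(i,0)$ for $i\in[m]$. Let $\Theta$ contain these points in its interior. For $s>0$, let $y(s)>0$ solve
$$y+\dots+y^k=s+\dots+s^m .$$
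The function $y$ is analytic on $(0,\infty)$. Let $\nu_0$ be the law of $(\log s,\log y(s))$ for $s$ uniform on $[1,2]$, and put
$$\nu_\lambda=(1-\lambda)\nu_0+\lambda\,\mathrm{Unif}([0,1]^2).$$
For $\lambda>0$, Assumption A holds. Let the true density be proportional to $\sum_je^{\tau_j\cdot x}$, which is a mixture with atoms $\tau_j$. The divergence $\mathrm{KL}_\lambda(\xi)=\mathbb P_*\log(f_*/f_\xi)$ is jointly continuous in $(\lambda,\xi)$.

First take $\lambda=0$. The mixture proportional to $\sum_ie^{\theta_i^\circ\cdot x}$ agrees with $f_*$ on the support of $\nu_0$. Its parameter $\xi^\circ$ is therefore an interior zero of $\mathrm{KL}_0$.

We show that the Fisher information at $\xi^\circ$ is nonsingular. A null vector gives polynomials $q_0,q_1,q_2$, not all zero, with
$$q_0(s)+q_1(s)\log s+q_2(s)\log y(s)=0$$
on $[1,2]$, and hence on $(0,\infty)$.

- By the implicit function theorem, $y(s)/s$ is analytic and nonzero at $s=0$. Thus $(q_1+q_2)\log s$ is analytic there, which forces $q_1+q_2=0$.
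- Likewise, $y(s)/s^{m/k}$ is a nonzero analytic function of $s^{-1/k}$ at $s=\infty$. Thus $(q_1+\frac mkq_2)\log s$ is meromorphic in that variable, which forces $q_1+\frac mkq_2=0$.

Since $m\ne k$, all three polynomials vanish, a contradiction.

So $\xi^\circ$ is an isolated zero of $\mathrm{KL}_0$. Choose small concentric closed balls $U\subsetneq U'$ around it, containing no other zero. We may assume that on $U'$ the $m$ atoms remain distinct and have positive weight. For a small fixed $\lambda>0$, continuity gives
$$\mathrm{KL}_\lambda(\xi^\circ)<\inf_{U'\setminus U}\mathrm{KL}_\lambda .$$

Take $\nu=\nu_\lambda$. By (11), $\pi(U'\setminus U)\le e^{-cn}\pi(U)$. The discrepancy is bounded away from zero on $U'$, so (M1) gives $\pi(U')\le1/2$. Let $g$ be a smooth function with values in $[0,1]$, equal to one on $U$ and zero outside $U'$. Then
$$\operatorname{Var}_\pi g\ge\tfrac12\pi(U),\qquad\mathcal D(g)\le Ce^{-cn}\pi(U).$$
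Inequality (2) gives $t_{\rm rel}\ge e^{c'n}$. ∎
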